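# Finite Axiomatics for Confidence Relations with Several Likelihoods per Order of Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois and Fargier proved that, on a finite set, the comparative probabilities compatible with orders of magnitude are exactly those induced by big-stepped probabilities. In their model, all states sharing an order of magnitude are equally likely. We allow up to $d$ different likelihoods in each order of magnitude, still assuming that lower orders never overturn a strict comparison made inside a higher one. For every $d$, we characterize the numerically representable relations of this kind by finitely many axioms, which do not depend on the number of states. Cancellation is needed only for sequences of at most $(C\sqrt d)^d$ comparisons, repetitions included, and this length is optimal up to the absolute constant $C$. By a theorem of Beluhov, no cancellation is needed for $d\le3$. The case $d=1$ is the theorem of Dubois and Fargier.

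## 1 Introduction

De Finetti asked whether every complete, transitive and preadditive confidence relation on a finite set comes from a probability measure. Kraft, Pratt and Seidenberg (1959) showed that some do not. They, and then Scott (1964), identified the missing requirement as an infinite list of cancellation axioms, no finite part of which serves for all finite sets.

Negligibility offers a way around this list. Following the work of Snow (1999) and Benferhat et al. (1999) on big-stepped probabilities, Dubois and Fargier (2004, Theorem 6) showed that no cancellation is needed when each non-null state outweighs all the less likely states together. This hypothesis is severe: two states are either exactly as likely as each other or of different orders of magnitude.

Allowing a few different likelihoods, each shared by many states, leads to the study of orders on multisets. Sertel and Slinko (2007) proved representability for multisets of fixed size over three elements. Conder et al. (2007) bounded the number of *distinct* comparisons needed in a cancellation axiom, which does not bound their repetitions. The closest result to ours is that of Beluhov (2026): every translation-invariant linear order on a grid of dimension at most three is induced by a linear function. In dimension four this fails. One can then return to the cancellation axioms, but the bound on their length given by Cramer's rule grows with the number of states.

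This paper extends the theorem of Dubois and Fargier to any number $d$ of likelihoods per order of magnitude. Our main result, Theorem 3, is that cancellation up to length $(C\sqrt d)^d$ suffices, however many states share each likelihood and however many orders of magnitude there are. To our knowledge, no bound depending on $d$ alone was known for any $d\ge4$.

Section 2 introduces the axioms and translates them into statements about integer vectors. Section 3 gives examples that delimit what a characterization can achieve. Section 4 proves the characterization.

## 2 An Ordinal Setting for Stepped Confidence Relations

### 2.1 Comparative Probabilities and Cancellation

Throughout, $S$ is finite. We write $\succ$ and $\sim$ for the asymmetric and symmetric parts of a relation $\succeq$ on $2^S$.

**Definition 1** *A comparative probability is a complete and transitive relation $\succeq$ on $2^S$ such that $S\succ\emptyset$, $A\succeq\emptyset$ for all $A$, and:*

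**ADD**: if $A\cap(B\cup C)=\emptyset$, then $B\succeq C\iff A\cup B\succeq A\cup C$.

Such a relation is monotone under inclusion. It is *represented* by a set-function $P$ if $A\succeq B\iff P(A)\ge P(B)$, and it is *representable* if $P$ can be taken to be a probability measure.

A state $s$ is *null* if $\{s\}\sim\emptyset$. By ADD, null states affect no comparison. The other states fall into *classes* of equally likely states.

**CAN$_L$**: there is no sequence of at most $L$ comparisons $A_r\succeq B_r$, repetitions allowed and at least one strict, in which every state occurs in as many $A_r$ as $B_r$.

Summing probabilities shows that a representable relation satisfies CAN$_L$ for every $L$.

### 2.2 Orders of Magnitude with Several Likelihoods

For a comparative probability, the compatibility axiom of Dubois and Fargier amounts to the following.

**COM**: $\{s\}\succ\{t:\{s\}\succ\{t\}\}$ for every non-null $s$.

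We weaken it as follows, writing $S_{>i}=S_{i+1}\cup\dots\cup S_m$.

**COM$_d$**: the non-null states can be partitioned into blocks $S_1,\dots,S_m$, each meeting at most $d$ classes, so that for all $i$ and all $A,B\subseteq S_i$,
$$A\succ B\implies A\succ B\cup S_{>i}.$$

Taking $A=\{s\}$ and $B=\emptyset$ shows that the blocks are unions of classes, listed by decreasing likelihood. The numerical counterpart of this axiom is:

**Definition 2** *A probability measure $P$ is $d$-stepped if its support can be partitioned into blocks $S_1,\dots,S_m$, on each of which the states have at most $d$ different probabilities, so that for $A,B\subseteq S_i$,*
$$P(A)>P(B)\implies P(A)>P(B)+P(S_{>i}).$$

The 1-stepped probabilities are the big-stepped ones. Every probability on $S$ is $d$-stepped for some $d$.

**Proposition 1** *A comparative probability satisfies COM$_1$ iff it satisfies COM.*

*Proof.* Under COM$_1$ the blocks are the classes, and $A=\{s\}$, $B=\emptyset$ gives COM. Conversely, assume COM and take the classes as blocks. If $A\succ B$ inside $S_i$, then $|A|>|B|$, because exchanging equally likely states preserves indifference. Choose $s\in S_i\setminus B$. Then $A\succeq B\cup\{s\}\succ B\cup S_{>i}$, by COM and ADD. ∎

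**Proposition 2** *Let a comparative probability satisfy COM$_d$. If its restriction to each block $S_i$ is represented by an additive function $\mu_i$, then it is represented by a $d$-stepped probability.*

*Proof.* Ignore null states. By ADD, replacing $A\cap S_j$ by an equivalent subset of $S_j$ gives an event equivalent to $A$. So $A\sim B$ if $A\cap S_j\sim B\cap S_j$ for all $j$.

Otherwise, let $i$ be the first index where this fails, say $A\cap S_i\succ B\cap S_i$. Replace the earlier parts of $A$ by those of $B$, and cancel them by ADD. Since $A\cap S_i\succ(B\cap S_i)\cup S_{>i}$, monotonicity gives $A\succ B$. Events are therefore compared lexicographically, block by block.

Starting from the last block, rescale each $\mu_i$ so that every positive difference of two of its values exceeds the total mass of the later blocks. The normalized sum of the $\mu_i$ is $d$-stepped and makes the same lexicographic comparisons. ∎

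The axiom can also be stated without a partition. Call a set $U$ of non-null states a *cut* if $A\succ B$ implies $A\succ B\cup(S\setminus U)$ for $A,B\subseteq U$. Cuts are nested, and the lexicographic description above shows that each $S_1\cup\dots\cup S_i$ is a cut. Hence COM$_d$ holds iff, among any $d+1$ states from different classes, some two are separated by a cut.

### 2.3 Sign Rules

Consider a union $T$ of $k$ classes, of sizes $n_1,\dots,n_k$. For $A\subseteq T$, let $\nu(A)\in\mathbb Z^k$ count the states of $A$ in each class. The differences $\nu(A)-\nu(B)$ fill the *box*
$$X=\{x\in\mathbb Z^k:|x_c|\le n_c\text{ for all }c\}.$$
The next definition adapts the discrete cones of Fishburn (1996).

**Definition 3** *Let $\sigma$ be an odd map from a symmetric set of integer vectors to $\{-1,0,1\}$. A violation of length $L$ is a sequence $x^1,\dots,x^L$ in this set with sum zero, such that $\sigma(x^r)\ge0$ for all $r$ and at least one term is strict, meaning $\sigma(x^r)=1$. A sign rule is an odd map on a box with no violation of length three.*

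Oddness already excludes violations of length one or two.

**Proposition 3**

1. *The restriction of a comparative probability to $T$ has the form $A\succeq B\iff\sigma(\nu(A)-\nu(B))\ge0$ for a sign rule $\sigma$. Conversely, this formula defines a comparative probability whenever $\sigma$ is a sign rule equal to $1$ on the unit vectors $e_c$.*
2. *This relation satisfies CAN$_L$ iff $\sigma$ has no violation of length at most $L$.*
3. *It is represented by an additive function iff $\sigma$ has no violation.*

*Proof.* (1) Events with the same counts are equivalent. To compare $A$ and $B$, we may thus suppose that they are nested within each class, and then cancel their intersection. The outcome depends only on $\nu(A)-\nu(B)$, which defines an odd map $\sigma$.

Suppose $x,y,z\in X$ have sum zero. The numbers $0$, $x_c$, $x_c+y_c$ differ pairwise by at most $n_c$, so a common translation puts them in $\{0,\dots,n_c\}$. There are therefore events with counts $a$, $a+x$ and $a+x+y$. If $x,y,z$ were a violation, these events would contradict transitivity.

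For the converse, completeness follows from oddness and ADD is immediate. A failure of transitivity would give a violation of length three. The remaining conditions follow from $\sigma(e_c)=1$.

(2) A failure of CAN$_L$ gives a violation on taking counts. Conversely, take a violation $x^1,\dots,x^{L'}$ with $L'\le L$. Label the states of class $c$ by residues modulo $n_c$, and put $h_r=x^1_c+\dots+x^r_c$, with $h_0=0$.

- If $h_r>h_{r-1}$, put the states $h_{r-1}+1,\dots,h_r$ in $A_r$.
- If $h_r<h_{r-1}$, put the states $h_r+1,\dots,h_{r-1}$ in $B_r$.

The listed residues are distinct because $|x^r_c|\le n_c$. Doing this for every class gives $\nu(A_r)-\nu(B_r)=x^r$. The walk $(h_r)$ is closed, so it crosses each edge of $\mathbb Z$ equally often in both directions. Each state thus occurs in as many $A_r$ as $B_r$.

(3) Necessity follows from (2). For sufficiency, consider the system $q\cdot x>0$ for $\sigma(x)=1$ and $q\cdot x\ge0$ for $\sigma(x)=0$. By oddness, a solution $q$ gives a representation $q\cdot\nu(A)$. If there is no solution, Motzkin's transposition theorem gives a vanishing nonnegative rational combination of these vectors, with positive weight on a strict one. Clearing denominators gives a violation. ∎

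## 3 Examples of Preadditive Relations without a Numerical Representation

All our examples use the tie-breaking method of Kraft et al. (1959). Fix a box $X\subseteq\mathbb Z^k$ and a nonzero $q\in\mathbb R^k$. Let $\tau$ be an odd map from $X_0=\{x\in X:q\cdot x=0\}$ to $\{-1,0,1\}$ that vanishes only at $0$. Put
$$\sigma(x)=\operatorname{sign}(q\cdot x)\ \text{ for }x\notin X_0,\qquad \sigma(x)=\tau(x)\ \text{ for }x\in X_0.$$
In a violation of $\sigma$, the numbers $q\cdot x^r$ are nonnegative and have sum zero. So *the violations of $\sigma$ are exactly those of $\tau$*.

If none has length three, $\sigma$ is a sign rule. After reversing coordinate axes where necessary, $\sigma(e_c)=1$ for all $c$, and we obtain a comparative probability with $k$ classes.

### 3.1 Four Likelihoods

Take $q=(1,3,2,6)$ and class sizes $(1,1,2,1)$. In a vector of $X_0$, the first two coordinates have the same parity. Checking these cases shows that the nonzero vectors of $X_0$ are, up to sign,
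$$(1,1,-2,0),\quad(-1,-1,-1,1),\quad(1,-1,1,0),\quad(-1,1,2,-1).$$
Give these four vectors the sign $1$. Their sum is zero, so they form a violation. There is none of length three, since their first coordinates are odd and no two of them are opposite.

The resulting relation satisfies COM$_4$, with a single block, and is not representable. Some cancellation is therefore needed for every $d\ge4$. Beluhov (2026) also discusses higher-dimensional grids, and we claim no priority for this fact.

### 3.2 One Missing Big Step

Dubois and Fargier (2004, Section 4.3) consider a weaker compatibility axiom for a partition $\mathcal P$. This axiom, COM$_{\mathcal P}$, only asks that $\{s\}\succ S_{>i}$ for $s\in S_i$. It cannot take the place of COM$_d$, even for blocks of at most two states.

**Proposition 4** *For every $L$, some non-representable comparative probability satisfies CAN$_L$, and satisfies COM$_{\mathcal P}$ for a partition with one block of two states and all other blocks singletons. In this relation, the inequality of COM fails at only one state.*

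*Proof.* Assume $L\ge3$. By Taylor and Zwicker (1995), there are $g$ and $f:\{0,1\}^g\to\{-1,1\}$ with the following property: some $r$ points with $f=1$ have the same sum as some $r$ points with $f=-1$, repetitions allowed, but this happens for no $1\le r\le L$.

Take states $s,t,a_1,b_1,\dots,a_g,b_g$, one per class, with weights
$$q(a_i)=10^i,\quad q(b_i)=2\cdot10^i,\quad q(t)=10^{g+1},\quad q(s)=q(t)+\sum_iq(a_i).$$
Let a vector of $X_0$ have coordinates $\xi,\eta,\alpha_i,\beta_i$ on $s,t,a_i,b_i$. Then
$$10^{g+1}(\xi+\eta)+\sum_i10^i(\xi+\alpha_i+2\beta_i)=0.$$
Each bracket has absolute value at most $4$, so all brackets vanish. If $\xi=0$, the vector is zero. If $\xi=1$, it is the vector $v(u)$ given by $\eta=-1$ and $(\alpha_i,\beta_i)=(2u_i-1,-u_i)$, for some $u\in\{0,1\}^g$.

Put $\tau(\pm v(u))=\pm f(u)$. Apart from zero terms, a violation consists of terms $v(u)$ with $f(u)=1$ and terms $-v(u')$ with $f(u')=-1$. Their sum vanishes iff the two lists of points have the same length and the same sum. So violations exist, and all are longer than $L$.

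Finally, every weight except $q(s)$ exceeds the sum of the smaller weights. Take $\{s,t\}$ as the first block. ∎

Here $\{s\}\succ\{t\}$ but $\{t,b_g\}\succ\{s\}$. Thus COM$_{\mathcal P}$ alone does not force lexicographic comparison, contrary to a remark in the section just cited. This does not affect Theorem 6 of that paper.

### 3.3 Relations with Only Long Violations

We first show that the lattice points of any centred rational parallelepiped can serve as $X_0$. The triangular perturbation used here is similar to the lifting of Sloane et al. (2011).

**Lemma 1** *Let $R$ be a nonsingular rational $m\times m$ matrix, and let $G=\{t\in\mathbb Z^m:\|Rt\|_\infty\le1\}$. There are a box $X\subseteq\mathbb Z^{m+1}$, a vector $q\neq0$ and an injective linear map $\Phi$ with $\Phi(G)=X_0$.*

*Proof.* After a unimodular change of variables (Hermite normal form), $R$ is lower triangular. Choose a positive integer $K$ with $\|t\|_\infty\le K\|Rt\|_\infty$ for all $t$. Choose $\varepsilon>0$ with $\|Rt\|_\infty\ge1+\varepsilon$ on $\mathbb Z^m\setminus G$. Choose an integer $N$ such that $NR$ is integral and $(N-K)(1+\varepsilon)>N+K$. Put
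$$\Phi(t)=\big(t_1,\ NRt+(t_2,\dots,t_m,0)\big).$$
The first $m$ coordinates of $\Phi(t)$ form an integer triangular system in $t$ with unit diagonal. So $\Phi$ is injective, and $\Phi(t)$ is integral iff $t$ is.

The last $m$ coordinates have maximum norm between $(N-K)\|Rt\|_\infty$ and $(N+K)\|Rt\|_\infty$. Take the box with bounds $(K,N+K,\dots,N+K)$. For integral $t$, we then have $\Phi(t)\in X$ iff $t\in G$. Let $q$ be normal to the hyperplane $\Phi(\mathbb R^m)$. ∎

**Theorem 1** *For all sufficiently large $d$, some non-representable comparative probability with $d$ classes satisfies CAN$_L$ for every $L\le(\sqrt d/17)^d$.*

*Proof.* Let $k=d-2$ and $Q=[-1,1]^k$. The $k\times k$ matrix with entries $\cos(2\pi rs/k-\pi/4)$ has orthogonal columns of length $\sqrt{k/2}$. Approximating it gives a rational matrix $H$ with entries in $[-1,1]$ such that $\|Ha\|_2\ge\frac12\sqrt k\,\|a\|_2$ for all $a$.

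Call an integer $j\ge2$ a *return time* of $w\in Q$ if $Ha+jw\in Q$ for some $a\in\mathbb Z^k$. We find a point with no early return by averaging, as in the Minkowski–Hlawka theorem.

Let $w$ be uniform in $Q$. For fixed $a$, the event $Ha+jw\in Q$ has probability at most $j^{-k}$. It requires $Ha\in(j+1)Q$, hence $\|a\|_2\le2(j+1)\le3j$. With $\gamma=k/(36j^2)$, the number of such $a$ is at most
$$e^{9j^2\gamma}\Big(\sum_{n\in\mathbb Z}e^{-\gamma n^2}\Big)^k\le e^{k/4}\big(1+\sqrt{\pi/\gamma}\big)^k\le1.3^k\big(1+11j/\sqrt k\big)^k .$$
So $j$ is a return time with probability at most $(1.3/j+14.3/\sqrt k)^k$.

Let $M=(\sqrt k/16)^k$. Treating $j\le\sqrt k$ and $j>\sqrt k$ separately, the probability of a return time at most $M$ is bounded by
$$\sqrt k\,\big(0.65+14.3/\sqrt k\big)^k+M\big(15.6/\sqrt k\big)^k,$$
which tends to $0$. The points with such a return time form a closed set. For large $k$, some rational $w\in Q$ lies outside it. Since $H^{-1}w$ is rational, $w$ has a return time. Let $J>M$ be the least one, with witness $a^*$.

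Apply Lemma 1 to $R(a,j)=(Ha+jw,\ j/J)$. Every $(a,j)\in G$ has $j\in\{0,\pm1,\pm J\}$, and $G$ contains $(\pm e_i,0)$, $(0,1)$ and $(a^*,J)$. Choose $\theta\in\mathbb R^k$ with rationally independent entries such that $\theta_ia_i^*\ge0$ for all $i$. Define an odd map on $G$ by
$$\tau(a,0)=\operatorname{sign}(\theta\cdot a),\qquad\tau(a,1)=1,\qquad\tau(a,-J)=1 .$$

This map has a violation: take $(-a^*,-J)$ once, $(0,1)$ exactly $J$ times, and each $(\operatorname{sign}(a_i^*)e_i,0)$ exactly $|a_i^*|$ times.

In any violation, the last coordinates belong to $\{0,1,-J\}$ and have sum zero. They are not all zero, since $\theta$ would then give the sum a positive value. So there are more than $J$ terms. Transporting $\tau$ by $\Phi$ and breaking ties gives a non-representable comparative probability with $k+2=d$ classes that satisfies CAN$_J$. For large $d$, we have $J>M\ge(\sqrt d/17)^d$. ∎

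## 4 Characterizing $d$-Stepped Probabilities

### 4.1 Shortest Violations

Zero-sum sequences are often shortened by reordering their terms until two partial sums coincide (see Eisenbrand and Weismantel, 2020). The resulting bounds count lattice points, so they grow with the class sizes. Here completeness allows more. It is enough that two partial sums differ by a vector of the box, because the relation gives that vector a sign, and each possible sign leads to a shorter violation.

**Lemma 2** *In a shortest violation $x^1,\dots,x^L$ of a sign rule on $X$, no group of $r$ terms with $2\le r\le L-2$ has its sum in $X$.*

*Proof.* Suppose such a group has sum $z\in X$.

If $\sigma(z)=-1$, or if $\sigma(z)=0$ and the group contains a strict term, then the group together with $-z$ is a violation of length $r+1<L$.

Otherwise, either $\sigma(z)=1$, or $\sigma(z)=0$ and a strict term lies outside the group. Replacing the group by $z$ then gives a violation of length $L-r+1<L$. ∎

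We use two published results on sums of vectors.

**Steinitz lemma** (Grinberg and Sevastyanov, 1980). *Finitely many vectors of norm at most $1$ in a $d$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $d$.*

**Signed partial sums** (Kulkarni, Reis and Rothvoss, 2024). *There is an absolute constant $\kappa$ such that, for any $u_1,\dots,u_L\in\mathbb R^d$ of Euclidean norm at most $1$, there are random signs $\epsilon_r\in\{-1,1\}$ with*
$$\mathbb E\,\langle\epsilon_1u_1+\dots+\epsilon_lu_l,\ e\rangle^2\le\kappa$$
*for every $l$ and every unit vector $e$.* They prove the stronger statement that each of these sums is 10-subgaussian.

We pass from signs to orderings by a mean-square version of the rearrangement argument of Chobanyan (1994).

**Lemma 3** *Vectors $u_1,\dots,u_L\in[-1,1]^d$ with sum zero can be ordered so that their partial sums $y_1,\dots,y_L$ satisfy $\sum_l\|y_l\|_2^2\le\kappa d^2L$.*

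*Proof.* Choose an ordering that minimizes $F=\sum_l\|y_l\|_2^2$. Apply the preceding result to the vectors $u_r/\sqrt d$, and sum over the $d$ coordinates and over $l$. This gives signs whose signed partial sums $z_l$ satisfy
$$Z=\sum_l\|z_l\|_2^2\le\kappa d^2L.$$

Form a new ordering: first the terms of sign $1$ in their present order, then the terms of sign $-1$ in reverse order. If $\epsilon_l=1$, the new partial sum just after $u_l$ is $(y_l+z_l)/2$. If $\epsilon_l=-1$, the new partial sum just before $u_l$ is $-(y_l-z_l)/2$, because the total is zero. These account for all new partial sums except possibly the last, which is zero. By minimality,
$$F\le\frac14\sum_l\|y_l+\epsilon_lz_l\|_2^2\le\frac{F+Z}2 .$$
Hence $F\le Z$. ∎

**Theorem 2** *There is an absolute constant $C$ with the following property. If a sign rule on a box of dimension at most $d$ has a violation, then it has one of length at most*
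$$L(d)=\Big\lfloor\min\big\{2(2d)^d,\ (C\sqrt d)^d\big\}\Big\rfloor,$$
*whatever the sides of the box.*

*Proof.* Take a shortest violation. Its length $L$ is at least $4$. Divide coordinate $c$ by $n_c$, and append zero coordinates if necessary. This gives vectors $u_1,\dots,u_L\in[-1,1]^d$ with sum zero.

We claim that, for any ordering, a closed axis-parallel cube of side $1$ contains the partial sum $y_l$ for at most two indices $l\in\{1,\dots,L\}$. Indeed, since $L\ge4$, any three indices include two that are not adjacent modulo $L$. Call them $l<l'$, so that $2\le l'-l\le L-2$. If $y_l$ and $y_{l'}$ lie in the cube, the original terms in positions $l+1,\dots,l'$ have their sum in $X$. This contradicts Lemma 2.

With the ordering of the Steinitz lemma for the maximum norm, all partial sums lie in $[-d,d]^d$. This set is covered by $(2d)^d$ unit cubes, so $L\le2(2d)^d$.

With the ordering of Lemma 3, at least $L/2$ indices satisfy $\|y_l\|_2\le\sqrt{2\kappa}\,d$. The cubes of the integer grid that meet this ball lie in the ball of radius $\sqrt{2\kappa}\,d+\sqrt d$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$. Counting the cubes by volume gives
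$$L\le4\,(2\pi e)^{d/2}\big(\sqrt{2\kappa d}+1\big)^d\le(C\sqrt d)^d,$$
with $C=4\sqrt{2\pi e}\,(\sqrt{2\kappa}+1)$. ∎

### 4.2 Axiomatics for Any Number of Likelihoods

We can now state the main result.

**Theorem 3** *Let $d\ge1$, let $S$ be finite, and let $\succeq$ be a relation on $2^S$. The following properties are equivalent:*

- *$\succeq$ is represented by a $d$-stepped probability;*
- *$\succeq$ is a comparative probability satisfying COM$_d$ and CAN$_{L(d)}$.*

*It suffices to require CAN$_{L(d)}$ inside each block. For all sufficiently large $d$, the equivalence fails on some finite set if $L(d)$ is replaced by $\lfloor(\sqrt d/17)^d\rfloor$.*

*Proof.* The first property implies the second by Definition 2 and additivity.

Conversely, assume the second, with cancellation required only inside blocks. By Proposition 3, each block carries a sign rule of dimension at most $d$ with no violation of length at most $L(d)$. By Theorem 2 it has no violation at all, so the block has an additive representation. Proposition 2 combines these representations into a $d$-stepped probability.

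The last assertion follows from Theorem 1, since a comparative probability with $d$ classes satisfies COM$_d$ with a single block. ∎

With COM$_d$ expressed through cuts, the second property is a fixed finite list of statements, each about a bounded number of events. The same list serves for every finite state space.

### 4.3 At Most Three Likelihoods

For small $d$, the cancellation axiom can be removed. The substance of this case is the following result.

**Orders on grids** (Beluhov, 2026, Theorems 1 and 2). *Consider a linear order on a product of at most three finite integer intervals. If the comparison of two points depends only on their difference, then the order is induced by a linear function.*

It only remains to allow ties between events with different counts.

**Corollary 1** *For $d\le3$, a relation on the subsets of a finite set is represented by a $d$-stepped probability iff it is a comparative probability satisfying COM$_d$. This equivalence fails for every $d\ge4$.*

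*Proof.* Section 3.1 gives the second assertion. For the first, by Propositions 2 and 3, it suffices to show that a sign rule $\sigma$ of dimension at most three has no violation.

Suppose it has one, and let $z$ be the sum of its terms of sign $0$. Among the vectors of sign $0$, choose a basis of their span. Changing the signs of basis vectors if necessary, $z$ is a nonnegative combination of them. Choose a linear form $\theta$ that is positive on this basis and nonzero on $X\setminus\{0\}$.

Let $\sigma'(x)=\sigma(x)$ if this is nonzero, and $\sigma'(x)=\operatorname{sign}\theta(x)$ otherwise. A violation of $\sigma'$ cannot consist only of vectors with $\sigma=0$, so it is also a violation of $\sigma$. Hence $\sigma'$ is a sign rule. It vanishes only at $0$, so it defines a linear order on the grid $\prod_c\{0,\dots,n_c\}$.

By Beluhov's theorem, $\sigma'(x)=\operatorname{sign}(q\cdot x)$ for some $q$. Then $q\cdot z\ge0$, and $q$ is positive on every strict term of the original violation. Its terms cannot have sum zero, a contradiction. ∎

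By Proposition 1, the case $d=1$ is Theorem 6 of Dubois and Fargier (2004).

## 5 Conclusion

The characterization of big-stepped probabilities is the first of a sequence of finite axiomatizations, one for each bound $d$ on the number of likelihoods in an order of magnitude. Under COM$_d$, the length of the cancellation axioms required is $d^{d/2}$ up to a factor exponential in $d$, independently of the number of states. Under the weaker axiom COM$_{\mathcal P}$, no bound exists even for blocks of at most two states. We have not determined the exact length required for any $d\ge4$.

## References

- Beluhov, N. (2026). Translation orders on grids. arXiv:2608.05847.
- Benferhat, S., Dubois, D., Prade, H. (1999). Possibilistic and standard probabilistic semantics of conditional knowledge bases. *J. Logic and Computation* 9.
- Chobanyan, S. (1994). Convergence a.s. of rearranged random series in Banach space and associated inequalities. *Probability in Banach Spaces 9*.
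- Conder, M., Marshall, S., Slinko, A. (2007). Orders on multisets and discrete cones. *Order* 24.
- Dubois, D., Fargier, H. (2004). A unified framework for order-of-magnitude confidence relations. *Proc. UAI*. arXiv:1207.4117.
- Eisenbrand, F., Weismantel, R. (2020). Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16.
- Fishburn, P. (1996). Finite linear qualitative probability. *J. Mathematical Psychology* 40.
- Grinberg, V., Sevastyanov, S. (1980). Value of the Steinitz constant. *Functional Analysis and its Applications* 14.
- Kraft, C., Pratt, J., Seidenberg, A. (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30.
- Kulkarni, J., Reis, V., Rothvoss, T. (2024). Optimal online discrepancy minimization. *Proc. STOC*.
- Scott, D. (1964). Measurement structures and linear inequalities. *J. Mathematical Psychology* 1.
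- Sertel, M., Slinko, A. (2007). Ranking committees, income streams or multisets. *Economic Theory* 30.
- Sloane, N., Vaishampayan, V., Costa, S. (2011). A note on projecting the cubic lattice. *Discrete and Computational Geometry* 46.
- Snow, P. (1999). Diverse confidence levels in a probabilistic semantics for conditional logics. *Artificial Intelligence* 113.
- Taylor, A., Zwicker, W. (1995). Simple games and magic squares. *J. Combinatorial Theory A* 71.
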